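# The Tail Index of the Measurement Matrix Sets the Maximin Phase Transition of Message Passing for Block Sparse Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taeb, Maleki, Studer, and Baraniuk showed that, for Gaussian measurements and a fixed block size $B$, group LASSO and the best approximate message passing algorithm both have phase transition $\rho\sim B/(2\log(1/\delta))$ as the undersampling ratio $\delta$ tends to zero. We determine how far this improves when the noiseless measurements have i.i.d. symmetric coefficients with a regularly varying tail of index $p\in(0,2)$. For signals with i.i.d. blocks of finite variance, the maximin phase transition of message passing is $\rho\sim B/(p\log(1/\delta))$. Here recovery means that the mean-square error vanishes as first the dimension and then the number of iterations grow. We construct an algorithm that attains this curve and has an exact scalar state evolution. We prove a matching converse for all algorithms built from continuous local rules, averages, and products of the matrix with bounded vectors. We also find the sharp constant for each signal distribution. For the same matrices, the phase transition of unweighted group LASSO is $O(\delta\log^2(1/\delta))$.

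## 1. Introduction

In compressed sensing (CS), a vector $\mathbf x\in\mathbb R^N$ with about $k$ nonzero entries is to be reconstructed from $n<N$ measurements $\mathbf y=A\mathbf x$. The vector is *block sparse* if its nonzero entries lie in a few blocks of a known partition into blocks of size $B$. The standard decoders are group LASSO [2] and approximate message passing (AMP) [3, 4]. They are compared through their phase transition (PT), the largest sparsity $\rho=k/n$ that they tolerate at undersampling ratio $\delta=n/N$.

For Gaussian $A$, Donoho, Johnstone, and Montanari [4] related the PT of AMP to the minimax risk of its denoiser. Taeb *et al.* [1] used this relation to show that, for fixed $B$ and $\delta\to0$, the best block denoiser has worst-case PT

$$\rho^*(\delta)\sim\frac{B}{2\log(1/\delta)},\tag{1.1}$$

and that group LASSO already attains it. Later work, mostly for $B=1$, suggests that (1.1) is hard to move. The state evolution of AMP is the same for sub-Gaussian entries [5]. Bayes AMP is optimal among first order methods with a fixed number of iterations [6], and this optimality extends to entries with a bounded fourth moment [7]. The constant $2$ also appears at sublinear sparsity [8]. One can do better with designed matrices, such as spatially coupled [9, 10] or sparse ones [11], but their entries are not i.i.d. draws from one fixed law.

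This leaves the question of how far (1.1) can be improved by the choice of such a law, and heavy tails are the natural candidates. Stable entries were introduced for sketching by Indyk [12]. Li and Zhang [13] used them for sparse recovery with an index close to zero, and Li, Zhang, and Zhang [14] treated nonnegative signals with skewed stable entries. Their general bounds on $n$ carry a factor $\log N$, so they give no PT at fixed $\delta$. In the other direction, Lecué and Mendelson [15] showed that heavy tails can make $\ell_1$ minimization fail. We know of no earlier sharp PT for entries in the domain of attraction of a non-Gaussian stable law.

We show that, for symmetric entries with tail index $p\in(0,2)$, the $2$ in (1.1) is replaced by $p$. Thus Cauchy measurements double the PT, and no message passing algorithm in the sense of Section 2.2 gains more from them. Unweighted group LASSO moves the other way, to a PT of at most $C\delta\log^2(1/\delta)$. The equivalence of the two decoders found in [1] therefore fails for every $p<2$.

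## 2. Background

### 2.1. Notation

Fix $B\ge1$ and $0<p<2$. The signal has $M=N/B$ blocks $\mathbf x_i$, drawn independently from
$$F=(1-\epsilon)\delta_0+\epsilon G,\qquad \epsilon=\rho\delta,\quad 0<\rho\le1 .$$
Here $G$ belongs to the set $\mathcal G$ of laws on $\mathbb R^B\setminus\{0\}$ with finite second moment. We write $X$ for a generic block. We let $N\to\infty$ with $n/N\to\delta$, and we set
$$\lambda=B/\rho=\lim n/(\epsilon M),$$
the number of measurements per active block. Rows are indexed by $a,b$ and blocks by $i,j$. The part of row $a$ that meets block $i$ is $A_{ai}\in\mathbb R^B$.

Let $W$ be the stable variable with $\mathbb Ee^{\mathrm iuW}=e^{-|u|^p}$, and let $f$ be its density. Its Lévy measure is $\nu(d\xi)=c_p|\xi|^{-1-p}d\xi$. Let $\nu_B$ put one copy of $\nu$ on each coordinate axis of $\mathbb R^B$, so that
$$\int(1-\cos\langle\boldsymbol\xi,\mathbf v\rangle)\,\nu_B(d\boldsymbol\xi)=\|\mathbf v\|_p^p.\tag{2.1}$$

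**Standing assumption.** The entries of $A$ are i.i.d. and independent of $\mathbf x$. Up to a common scale factor, they follow a fixed symmetric law whose tail probability is regularly varying with index $-p$.

Examples are the symmetric $p$-stable law and Student's law with $p$ degrees of freedom. As there is no noise, the scale is immaterial. We choose it so that an entry $\alpha$ satisfies
$$\epsilon M\,\mathbb P(|\alpha|>t)\to\nu(|\xi|>t)\qquad(t>0).\tag{2.2}$$
Karamata's theorem gives
$$\mathbb E[\alpha^2;|\alpha|\le t]\le Ct^2\,\mathbb P(|\alpha|>t)\qquad(t>0).\tag{2.3}$$
Constants $c,C>0$ may change from line to line.

### 2.2. Group LASSO and message passing

Group LASSO minimizes $\sum_i\|\mathbf v_i\|_2$ subject to $A\mathbf v=\mathbf y$.

For $\theta>0$, let $H_\theta$ be the bipartite graph that joins row $a$ to block $i$, with weight $A_{ai}$, whenever $\|A_{ai}\|_\infty>\theta$. Each vertex holds a finite list of real registers. Initially each vertex holds an independent uniform seed, and row $a$ also holds $y_a$. A *message passing algorithm* is a sequence of steps, not depending on $N$, of the following kinds.

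1. **Local step.** Each vertex appends a measurable function of its radius-$r$ neighborhood in some $H_\theta$, including the weights and registers there. For each shape of neighborhood the function is continuous, except possibly where two nonzero entries of $A$ have equal modulus or an entry has modulus in a fixed finite subset of $(0,\infty)$. Thus entries may be sorted and thresholded.
2. **Product.** For a vector $\mathbf v$ of registers bounded by a constant, the vertices append the coordinates of $A\mathbf v$ or $A^*\mathbf v$.
3. **Average.** All vertices append the mean of a bounded register over the rows or over the blocks.

The estimates $\mathbf x^1,\mathbf x^2,\dots$ are bounded registers on the blocks. The bounds, radii, and thresholds may vary from step to step. This class allows AMP-type iterations with memory and with bounded continuous nonlinearities. It also allows vector-valued nonlinear messages along the large entries.

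### 2.3. Phase transition

Put $\mathrm{MSE}^t=\lim_{N}M^{-1}\mathbb E\|\mathbf x^t-\mathbf x\|_2^2$. The limit exists by Lemma 4.1. In the spirit of [4, Definition 1.1], an algorithm *recovers* $G$ at $(\delta,\rho)$ if $\mathrm{MSE}^t\to0$ as $t\to\infty$. Algorithms may depend on $B,p,\delta,\rho$.

Let $\rho_p(\delta,G)$ be the supremum of the $\rho\le1$ at which some message passing algorithm recovers $G$. The maximin PT $\rho_p^*(\delta)$ is the supremum of the $\rho\le1$ at which a single such algorithm recovers every $G\in\mathcal G$.

## 3. Main results

The signal distribution enters through the scale-invariant quantity
$$\Lambda_p(G)=\sup_{t>0}\frac1t\,\mathbb E_G\big[\|X\|_p^p;\ \|X\|_p^p\le t\big]\in(0,1].$$
It equals $1$ when $G$ is supported on an $\ell_p$ sphere.

**Theorem 3.1.** *Let $A$ satisfy the standing assumption, and let $\gamma\in(0,1)$.*

*(a) For each $\Lambda\in(0,1]$ there is $\delta_0>0$ with the following property. If $\delta<\delta_0$ and*
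$$\rho\le\frac{(1-\gamma)B}{p\Lambda\log(1/\delta)},$$
*then one message passing algorithm recovers every $G\in\mathcal G$ with $\Lambda_p(G)\le\Lambda$.*

*(b) For each $G\in\mathcal G$ there are $c,\delta_0>0$ with the following property. If $\delta<\delta_0$ and*
$$\frac{(1+\gamma)B}{p\Lambda_p(G)\log(1/\delta)}\le\rho\le1,$$
*then every message passing algorithm, even one that knows $G$, has $\mathrm{MSE}^t\ge c\,\epsilon$ for all $t$. If $G$ is supported on an $\ell_p$ sphere, one can take $c=(1-\gamma)\mathbb E_G\|X\|_2^2$.*

In the last case, message passing does essentially no better than the estimate $\mathbf 0$. Applying (a) with $\Lambda=1$ and with $\Lambda=\Lambda_p(G)$, and comparing with (b), gives both phase transitions.

**Corollary 3.2.** *Under the standing assumption, for fixed $B$, $p$, and $G\in\mathcal G$,*
$$\rho_p^*(\delta)\sim\frac{B}{p\log(1/\delta)}\qquad\text{and}\qquad\rho_p(\delta,G)\sim\frac{B}{p\Lambda_p(G)\log(1/\delta)}\qquad\text{as }\delta\to0.$$

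For example, let $B=1$ and let $A$ be Cauchy. The threshold is $n\sim k\log(N/k)$ in the worst case. It is $n\sim\frac12k\log(N/k)$ when the nonzero entries are uniform on $[-1,1]$.

The algorithm in (a) starts from $\mathbf x^0_{i\to a}=\mathbf 0$ and iterates
$$z^t_{a\to i}=y_a-\sum_{j\ne i}\langle A_{aj},\mathbf x^t_{j\to a}\rangle,\qquad \mathbf x^{t+1}_{i\to a}=\eta^t\big(\{(A_{bi},z^t_{b\to i})\}_{b\ne a};\hat\sigma_t\big).\tag{3.1}$$
The residual $z_a^t$ and the estimate $\mathbf x_i^{t+1}$ are given by the same formulas with no index omitted. The noise level $\hat\sigma_t\in[0,\infty]$ is defined by $\exp(-\hat\sigma_t^p)=(n^{-1}\sum_a\cos z_a^t)_+$. Lemma 4.4 gives the state evolution of (3.1). In it, the $\ell_p$ error takes the place of the squared error, and a regression with stable noise takes the place of Gaussian denoising.

Our second theorem concerns group LASSO.

**Theorem 3.3.** *Under the standing assumption there are $C,\delta_0>0$, depending only on $B$ and the entry law, with the following property. If $\delta<\delta_0$ and $C\delta\log^2(1/\delta)\le\rho\le1$, then for every $G\in\mathcal G$, with probability tending to one, every group LASSO minimizer vanishes on at least half of the active blocks.*

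Hence the ratio of the two phase transitions, which tends to $1$ for Gaussian matrices [1], is at least $c/(\delta\log^3(1/\delta))$ for each $p<2$.

These results have three limits. Theorem 3.1(a) gives vanishing error, not exact recovery at finite $N$. Theorem 3.1(b) concerns the class of Section 2.2, not all polynomial-time algorithms. Theorem 3.3 concerns the program studied in [1] and does not cover weights that depend on the columns.

## 4. Proofs of the main results

The proof of Theorem 3.3 is independent of the rest, and we give it first.

### 4.1. Proof of Theorem 3.3

Condition on $\mathbf x$. Let $\mathbf c_1,\dots,\mathbf c_N$ be the columns of $A$, and let $\mathbf c=(\alpha_1,\dots,\alpha_n)$ be an independent column. Let $S$ index the $k$ columns in active blocks, so that $k/n\to\rho$.

For any minimizer there is a $\mathbf w$ such that $A^*\mathbf w$ is a subgradient of the objective at that minimizer. Then $\|A^*\mathbf w\|_\infty\le1$, and each nonzero block of the minimizer contains a column with $|\langle\mathbf c_j,\mathbf w\rangle|\ge B^{-1/2}$. It therefore suffices to show that, with probability tending to one,
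$$\frac1k\sum_{j\in S}\min(|\langle\mathbf c_j,\mathbf w\rangle|,1)<\tfrac12B^{-3/2}\quad\text{whenever }\|A^*\mathbf w\|_\infty\le1.\tag{4.1}$$

#### 4.1.1. The dual feasible set

We first confine $\mathbf w$ to a deterministic set, following an idea used for heavy-tailed random polytopes in [16]. Half-spaces in $\mathbb R^n$ have VC dimension $n+1$. By the $\varepsilon$-net theorem [17], the probability that some half-space of measure at least $\phi$ contains no column is at most $2(2eN/(n+1))^{n+1}2^{-\phi N/2}$. This tends to zero for $\phi=C\delta\log(1/\delta)$. So we may assume that every $\mathbf w$ in (4.1) has $\mathbb P(|\langle\mathbf c,\mathbf w\rangle|>1)\le2\phi$.

Lévy's inequality for symmetric sums gives $\mathbb P(\max_a|\alpha_aw_a|>1)\le4\phi$. For small $\delta$, independence then gives $\sum_a\mathbb P(|\alpha_aw_a|>1)\le8\phi$. By (2.3), $\mathbf w$ lies in
$$\mathcal W=\Big\{\mathbf w:\ \sum_a\mathbb E\min(\alpha_a^2w_a^2,1)\le C\phi\Big\}.$$

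#### 4.1.2. The active columns

Let $Z$ be the supremum over $\mathcal W$ of the average in (4.1). Put $\gamma_0=B^{-3/2}/8$. By (2.2) we can choose $\kappa$ with $n\mathbb P(|\alpha|>\kappa)\to\gamma_0$. Write $\mathbf w=\mathbf w'+\mathbf w''$, where $\mathbf w'$ keeps the coordinates of modulus above $1/\kappa$. Let $\bar{\mathbf c}$ be $\mathbf c$ with its entries of modulus above $\kappa$ set to zero. Then
$$\min(|\langle\mathbf c,\mathbf w\rangle|,1)\le\gamma_0+\mathbf 1\{\|\mathbf c\|_\infty>\kappa\}+\mathbf 1\{|\langle\mathbf c,\mathbf w'\rangle|>\gamma_0\}+\min(|\langle\bar{\mathbf c},\mathbf w''\rangle|,1).$$
The second term has mean at most $\gamma_0+o(1)$.

The third term has mean at most $C\phi$, by truncation and Chebyshev's inequality. Each nonzero coordinate of $\mathbf w'$ contributes at least $\mathbb P(|\alpha|>\kappa)$ to the sum that defines $\mathcal W$. Hence $\mathbf w'$ has at most $q=\lceil C\phi n\rceil$ nonzero coordinates. By Sauer's lemma and a union over supports, the corresponding sets cut at most $\exp(Cq\log(en/q))$ subsets from $k\le2n$ points. The Vapnik–Chervonenkis inequality [18] bounds the contribution of this term to $\mathbb EZ$ by $C\phi+C\sqrt{\phi\log(1/\phi)/\rho}$.

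For the fourth term, let $v=\mathbb E[\alpha^2;|\alpha|\le\kappa]$. Since $|w_a''|\le1/\kappa$, we have $v\|\mathbf w''\|_2^2\le C\phi$. By symmetrization and contraction [18], with independent random signs, its contribution is at most
$$\sqrt{C\phi}+\frac4k\sqrt{C\phi/v}\;\mathbb E\Big\|\sum_{j\in S}\pm\bar{\mathbf c}_j\Big\|_2\le C\sqrt{\phi/\rho}.$$
Altogether,
$$\mathbb EZ\le\tfrac14B^{-3/2}+C\sqrt{\delta\log^2(1/\delta)/\rho}+o(1).$$
Changing one column changes $Z$ by at most $1/k$, so $Z-\mathbb EZ\to0$ in probability. This proves (4.1) when the constant in the theorem is large enough. ∎

### 4.2. Proof of Theorem 3.1

We transfer the problem to a tree and compute the information carried by a column. We then construct the denoiser and prove (a), and finally prove (b).

#### 4.2.1. The limiting tree

Consider a tree with alternating layers of blocks and rows, rooted at a vertex of either type. The weights from a block to its children form a Poisson process of intensity $\lambda\nu_B$. The weights from a row to its children form a Poisson process of intensity $\epsilon^{-1}\nu_B$. Blocks carry independent values $X_i\sim F$. Row $a$ carries $y_a=\sum_j\langle A_{aj},X_j\rangle$, summed over all its neighbors. Infinite sums mean limits in probability, as $\kappa\to0$, of the sums over weights of norm above $\kappa$.

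This is a bipartite form of the Poisson weighted infinite tree [19], which Bordenave, Caputo, and Chafaï [20] used for heavy-tailed matrices. The use of a tree to bound first order methods comes from [6].

Let $\boldsymbol\zeta_j$ be the weights from a row to its children, and let $\Delta_j$ be i.i.d. marks independent of them with $\mathbb E\|\Delta\|_p^p<\infty$. Campbell's formula and (2.1) give
$$\sum_j\langle\boldsymbol\zeta_j,\Delta_j\rangle\overset{d}{=}\sigma W,\qquad\sigma^p=\epsilon^{-1}\mathbb E\|\Delta\|_p^p.\tag{4.2}$$

**Lemma 4.1.** *Every message passing algorithm is well defined on the tree, with averages replaced by expectations. Its estimate $\hat X^t$ at a root block is a measurable function of the weights, seeds, and measurements within a bounded distance of the root. The empirical law of the signal and registers at finite $N$ converges weakly, in probability, to their law at the root. In particular, $\mathrm{MSE}^t=\mathbb E\|\hat X^t-X\|_2^2$.*

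*Proof.* Constants here may depend on $\delta$ and $\rho$. We show by induction on the steps that, for all $\theta$ and $r$, the empirical law of the radius-$r$ neighborhoods in $H_\theta$, marked with the signal and the registers, converges to its law on the tree.

With only weights, signal, and seeds as marks, this follows from (2.2) and the standard local convergence of sparse random graphs with independent edges to Poisson branching trees [21]. A local step preserves the convergence by the continuous mapping theorem, because its exceptional set has probability zero on the tree. An average converges to a constant.

For a product, let $A'$ keep the $A_{ai}$ with $\|A_{ai}\|_\infty\le\kappa$. Multiplication by $A-A'$ is a local step. By (2.2) and (2.3), $\mathbb E\|A'\|_F^2\le CN\kappa^{2-p}$ for large $N$. Given the moduli of the entries, their signs are independent. So for sign vectors $\mathbf u,\mathbf v$, the variable $\mathbf u^*A'\mathbf v$ is conditionally sub-Gaussian with variance proxy $\|A'\|_F^2$. Maximizing over the $2^{n+N}$ pairs gives
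$$\mathbb E\sup_{\|\mathbf v\|_\infty\le1}\|A'\mathbf v\|_1\le CN\kappa^{1-p/2},$$
and likewise for $A'^*$. This bound covers vectors that depend on $A$. For the measurements themselves, independence gives $\mathbb E\|A'\mathbf x\|_1\le CN\kappa^{1-p/2}$.

Thus the fraction of vertices at which the omitted part exceeds any fixed level tends to zero with $\kappa$, uniformly in large $N$. Neighborhood sizes in $H_\theta$ have bounded second moments. By Cauchy–Schwarz, the fraction of radius-$r$ neighborhoods that contain such a vertex also tends to zero. It follows that the truncated sums on the tree are Cauchy in probability, and that the limits $N\to\infty$ and $\kappa\to0$ can be interchanged. This completes the induction.

Each step increases the depth of dependence by a bounded amount. The last claim follows by uniform integrability, since the estimates are bounded and $\mathbb E\|X\|_2^2<\infty$. ∎

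#### 4.2.2. The information in a column

Let $g=-\log f$ and $d(h)=\mathbb E[g(W+h)-g(W)]$. This is the Kullback–Leibler divergence between $W$ and its shift by $h$. The next identity is the source of the constant $p$. It is a form of the de Bruijn identity for stable laws, and the value $1/p$ appears as a generalized Fisher information in [22].

**Lemma 4.2.** *We have $|g(w+h)-g(w)|\le C\log(1+|h|)$ and $0\le d(h)\le Ch^2$. Moreover,*
$$\int d(\langle\boldsymbol\xi,\mathbf v\rangle)\,\nu_B(d\boldsymbol\xi)=\frac{\|\mathbf v\|_p^p}{p},\qquad\int\log^2(1+|\langle\boldsymbol\xi,\mathbf v\rangle|)\,\nu_B(d\boldsymbol\xi)=C\|\mathbf v\|_p^p.$$

*Proof.* The isotropic $p$-stable density in $\mathbb R^m$ has a radial profile $f_m(r)\asymp(1+r)^{-m-p}$ [23]. These densities are Gaussian scale mixtures with a common mixing law, so $f_m'(r)=-2\pi rf_{m+2}(r)$. Hence $|g'(w)|\le C/(1+|w|)$ and $|g''|\le C$. Together with $\mathbb Eg'(W)=0$, this gives the pointwise bounds.

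The function
$$\mathcal Lg(w)=\tfrac12\int[g(w+\xi)+g(w-\xi)-2g(w)]\,\nu(d\xi)$$
is bounded and continuous, and $\int[g(w+\xi)-g(w)]^2\nu(d\xi)$ is bounded. Dynkin's formula for the stable process therefore applies, and gives $\frac{d}{dt}\mathbb Eg(t^{1/p}W)=\mathbb E\mathcal Lg(t^{1/p}W)$. At $t=1$ this reads
$$\int d(\xi)\,\nu(d\xi)=\frac1p\mathbb E[Wg'(W)]=-\frac1p\int wf'(w)\,dw=\frac1p.$$
Both identities now follow by scaling on each axis. ∎

#### 4.2.3. The denoiser

Let $\{\boldsymbol\xi_a\}$ be a Poisson process of intensity $\lambda\nu_B$, and let the $W_a$ be independent copies of $W$. Define the observation
$$\Pi(\mathbf u,\sigma)=\{(\boldsymbol\xi_a,z_a)\},\qquad z_a=\langle\boldsymbol\xi_a,\mathbf u\rangle+\sigma W_a.$$
For a denoiser $\eta$, let $R(\mathbf u)=\mathbb E\|\eta(\Pi(\mathbf u,1))-\mathbf u\|_p^p$.

**Lemma 4.3.** *Let $0<\mu<\tau/p$. There are denoisers $\eta$, depending on $\lambda$, such that $R(\mathbf 0)\le e^{-\mu\lambda}$ for large $\lambda$ and, uniformly in $\mathbf u\in\mathbb R^B$ as $\lambda\to\infty$,*
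$$R(\mathbf u)\le\|\mathbf u\|_p^p\,\mathbf 1\{\|\mathbf u\|_p^p\le\tau\}+o(1).$$

*Proof.* We estimate by a median and use a likelihood ratio test to decide whether to keep the estimate. Fix $\mu<\mu_1<\mu_2<\tau/p$.

*The median.* Let $D=2\lceil\lambda\rceil+1$. Let $m_l$ be the median of $z_a/\xi_{a,l}$ over the $D$ points with the largest $|\xi_{a,l}|$. The law of $\mathbf e=\mathbf m-\mathbf u$ does not depend on $\mathbf u$.

If $|e_l|>t$, then either fewer than $D$ points have $|\xi_{a,l}|>t^{-1/2}$, or at least $\lambda$ of the $D$ chosen points have $|W_a|>t^{1/2}$. Therefore
$$\mathbb P(|e_l|>t)\le2^De^{-c\lambda t^{p/2}}+2^D(Ct^{-p/2})^\lambda\le(C't^{-p/2})^\lambda.\tag{4.3}$$
Define $c_0$ by $\nu(|\xi|>c_0)=3$. With probability tending to one, all chosen points have $|\xi_{a,l}|>c_0$. Since $\mathbb P(W>c_0t)<1/2$ for every $t>0$, the law of large numbers gives $e_l\to0$ in probability. By (4.3), every moment of $\|\mathbf e\|_\infty$ tends to zero. Also by (4.3), we can fix $K>0$ with $\mathbb P(\|\mathbf e\|_\infty>K)\le e^{-\mu_1\lambda}$.

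*The test.* Define
$$\ell(\mathbf v)=\sum_{\|\boldsymbol\xi_a\|_\infty>\theta}\big[g(z_a)-g(z_a-\langle\boldsymbol\xi_a,\mathbf v\rangle)\big],\qquad J_\theta(\mathbf u)=\int_{\|\boldsymbol\xi\|_\infty>\theta}d(\langle\boldsymbol\xi,\mathbf u\rangle)\,\nu_B(d\boldsymbol\xi).$$
When the true value is $\mathbf u$, the statistic $\ell(\mathbf v)$ has mean $\lambda[J_\theta(\mathbf u)-J_\theta(\mathbf u-\mathbf v)]$. By Lemma 4.2 its variance is at most $C\lambda\|\mathbf v\|_p^p$. By the same lemma, $J_\theta(\mathbf u)$ increases to $\|\mathbf u\|_p^p/p$ as $\theta\to0$, uniformly on compact sets.

Let $\mathcal U=\{\mathbf u:\|\mathbf u\|_p^p\ge\tau,\ \|\mathbf u\|_\infty\le2K+2\}$. We can choose $\theta$ and a finite nonempty set $\mathcal N$, both independent of $\lambda$, such that every $\mathbf u\in\mathcal U$ has some $\mathbf v\in\mathcal N$ with $\mathbb E\ell(\mathbf v)\ge\mu_2\lambda$. Set
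$$\eta=\chi\,\mathbf m,\qquad\chi=\min\Big\{1,\ \max\big(0,\ \|\mathbf m\|_\infty-K,\ \max_{\mathbf v\in\mathcal N}\ell(\mathbf v)-\mu_1\lambda\big)\Big\}.\tag{4.4}$$

*The risk.* If $\mathbf u=\mathbf 0$, then $\mathbb Ee^{\ell(\mathbf v)}=1$, so $\mathbb P(\chi>0)\le(1+|\mathcal N|)e^{-\mu_1\lambda}$. Hölder's inequality, with a high moment of $\mathbf e$, gives $R(\mathbf 0)\le e^{-\mu\lambda}$ for large $\lambda$.

In general, $\eta-\mathbf u=\chi\mathbf e-(1-\chi)\mathbf u$. There are three cases.

- If $\|\mathbf u\|_p^p\le\tau$, then $|\eta_l-u_l|\le|u_l|+|e_l|$, so $R(\mathbf u)\le\|\mathbf u\|_p^p+o(1)$.
- If $\mathbf u\in\mathcal U$, then $\mathbb P(\chi<1)=O(1/\lambda)$ by Chebyshev's inequality, so $R(\mathbf u)=o(1)$.
- If $\|\mathbf u\|_\infty>2K+2$, then $\chi<1$ forces $\|\mathbf u\|_\infty\le2\|\mathbf e\|_\infty$, so $R(\mathbf u)\le C\,\mathbb E\|\mathbf e\|_\infty^p=o(1)$. ∎

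#### 4.2.4. State evolution and proof of part (a)

Stable cavity fields go back to the work of Cizeau and Bouchaud [24] on Lévy matrices. For (3.1) they give a closed recursion in one variable.

**Lemma 4.4.** *Suppose that each $\eta^t$ is bounded and ignores the pairs whose weight has norm at most some $\theta_t>0$. Suppose also that it is continuous, jointly with $\sigma\in[0,\infty]$, in the sense of a local step. Then (3.1) is a message passing algorithm. On the tree,*
$$(X,\hat X^{t+1})\overset d=\big(X,\eta^t(\Pi(X,\sigma_t);\sigma_t)\big),\qquad\sigma_t^p=\epsilon^{-1}\mathbb E\|\hat X^t-X\|_p^p,\qquad\hat X^0=\mathbf 0.\tag{4.5}$$

*Proof.* We have $\mathbf x^t_{j\to a}=\mathbf x_j^t$ unless $(a,j)$ is an edge of $H_{\theta_{t-1}}$. Hence
$$z_a^t=y_a-(A\mathbf x^t)_a+\sum_{j\sim a}\langle A_{aj},\mathbf x_j^t-\mathbf x_{j\to a}^t\rangle,\qquad z^t_{a\to i}=z_a^t+\langle A_{ai},\mathbf x^t_{i\to a}\rangle,$$
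where the sum is over those edges. The messages are local functions of the stored products and averages. So an iteration consists of one product, one average, and local steps.

On the tree, for a child $a$ of block $i$,
$$z_{a\to i}^t=\langle A_{ai},X_i\rangle+\sum_{j\text{ child of }a}\langle A_{aj},X_j-\mathbf x^t_{j\to a}\rangle.$$
By induction on $t$, the message $\mathbf x_{j\to a}^t$ depends only on the subtree rooted at $j$. The pairs $(X_j,\mathbf x^t_{j\to a})$ are therefore i.i.d. copies of $(X,\hat X^t)$, independent of the weights $A_{aj}$. By (4.2), the sum has the law of $\sigma_tW$. These sums are independent over $a$, and independent of $X_i$ and the $A_{ai}$. At a root row, $z_a^t$ has the same law, so $\hat\sigma_t=\sigma_t$ on the tree. This proves (4.5). ∎

*Proof of Theorem 3.1(a).* Apply Lemma 4.3 with $\tau=(1-\gamma/3)/\Lambda$ and $\mu=(1-2\gamma/3)/(p\Lambda)$. Let $\eta(\cdot;\sigma)$ divide all $z_a$ by $\sigma$, apply (4.4), and multiply the result by $\sigma$.

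This rule differs from the median $\mathbf m$ by at most $(K+1)\sigma$ in each coordinate. On bounded data it vanishes for large $\sigma$, because $g$ is minimal at $0$. It therefore extends continuously to $\sigma=0$ and $\sigma=\infty$.

The hypothesis on $\rho$ implies that $\lambda\to\infty$ as $\delta\to0$, and that
$$\epsilon^{-1}=\lambda/(B\delta)\le\lambda\, e^{(1-\gamma)\lambda/(p\Lambda)}.$$
Thus $\epsilon^{-1}R(\mathbf 0)\to0$. For small $\delta$, all $\sigma>0$, and all $G$ with $\Lambda_p(G)\le\Lambda$,
$$\begin{aligned}\epsilon^{-1}\mathbb E\|\eta(\Pi(X,\sigma);\sigma)-X\|_p^p&\le\sigma^p\big[\epsilon^{-1}R(\mathbf 0)+\mathbb E_GR(X/\sigma)\big]\\&\le(\Lambda\tau+o(1))\,\sigma^p\le(1-\gamma/4)\,\sigma^p.\end{aligned}\tag{4.6}$$
The final bound also holds at $\sigma=0$, where $\mathbf m=X$.

Now fix $\delta$ and $\rho$, and let $\theta_t=\theta/(t+1)$. Let $\mathcal E_t$ be the event that, for each coordinate $l$, at least $D$ points have $|\xi_{a,l}|>\theta_t$. On $\mathcal E_t$, let $\eta^t$ be $\eta$ with its coordinates clipped to $[-t-1,t+1]$. Otherwise let $\eta^t=\mathbf 0$. These rules do not depend on $G$, and they satisfy the hypotheses of Lemma 4.4.

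If $\|X\|_\infty\le t+1$, clipping cannot increase the error. If not, every coordinate of the error is at most $2\|X\|_\infty$. So (4.5) and (4.6) give
$$\sigma_{t+1}^p\le(1-\gamma/4)\sigma_t^p+C\,\mathbb E_G[\|X\|_\infty^p;\|X\|_\infty>t+1]+\mathbb P(\mathcal E_t^c)\,\mathbb E_G\|X\|_p^p.$$
The second term is $o(t^{p-2})$ because $G$ has a finite second moment. The third decays faster than any power of $t$. Hence $\sigma_t^p=o(t^{p-2})$. Since $\|\hat X^t\|_\infty\le t$,
$$\mathrm{MSE}^t\le(2t)^{2-p}\epsilon\,\sigma_t^p+C\,\mathbb E[\|X\|_\infty^2;\|X\|_\infty>t]\to0.\qquad∎$$

#### 4.2.5. Proof of part (b)

A general algorithm need not obey (4.5). It knows the weights in each row and has a posterior for each interfering block, so the noise that it faces is not stable. We show that this conditional noise remains close to stable at every depth.

By Lemma 4.1, it suffices to bound the error of all measurable estimates of finite depth on the tree. The seeds are independent of everything else and can be ignored. This problem is invariant under scaling of $X$. We may therefore assume that
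$$\Lambda_0:=\mathbb E_G[\|X\|_p^p;X\in\mathcal S]>\frac{\Lambda_p(G)}{1+\gamma},\qquad\mathcal S=\{\mathbf u:0<\|\mathbf u\|_p\le1\}.$$
Let $L=\log(1/\epsilon)\ge\log(1/\delta)$. For a sufficiently small constant $\beta>0$, the hypothesis on $\rho$ gives
$$B\le\lambda\le(1-3\beta)\,p\,(\Lambda_0-\beta)\,L.\tag{4.7}$$

For a block $j$, let $\mathcal O_j^r$ consist of the following data from the subtree rooted at $j$:

- all weights;
- the measurements of the rows within distance $2r-1$ of $j$;
- the values $X_i\mathbf 1\{\|X_i\|_p>1\}$ of all blocks.

Put $\pi_j^r=\mathbb P(X_j\in\mathcal S\mid\mathcal O_j^r)$. Call $j$ *hidden* at depth $r$ if $\|X_j\|_p\le1$ and $\pi_j^r\le\epsilon^\beta$. This event is determined by $\mathcal O_j^r$.

**Lemma 4.5.** *If $\epsilon$ is small enough and (4.7) holds, then for every $r\ge0$,*
$$\mathbb P(j\text{ is not hidden at depth }r\mid X_j\in\mathcal S)\le\beta.$$

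*Proof.* The case $r=0$ holds because $\pi_j^0\le\epsilon$. Assume the claim at depth $r$. All constants and $o(1)$ terms below, as $\epsilon\to0$, are independent of $r$.

*Step 1: the observation at the root.* Let $a$ be a child of the root, with weight $\boldsymbol\xi_a$, and let $\boldsymbol\zeta_j$ be the weights to its children. Let $\omega_a$ consist of the pairs $(\boldsymbol\zeta_j,\mathcal O_j^r)$, together with $X_j$ for the children that are not hidden at depth $r$. Set
$$I_a=\sum_{j\text{ hidden}}\langle\boldsymbol\zeta_j,X_j\rangle.$$
The pairs $(\omega_a,I_a)$ are i.i.d., and they are independent of the $\boldsymbol\xi_a$ and of the root value. When the root value is $\mathbf u\in\mathcal S\cup\{\mathbf 0\}$, its observation at depth $r+1$ is a fixed function of
$$\mathcal D=\{(\boldsymbol\xi_a,\ \omega_a,\ \langle\boldsymbol\xi_a,\mathbf u\rangle+I_a)\}.$$
Let $P_{\mathbf u}$ be the law of $\mathcal D$, and let $\mathcal A$ be the event that $\pi^{r+1}>\epsilon^\beta$ at the root. Since $\mathbb E\pi^{r+1}\le\epsilon$, Markov's inequality gives
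$$P_{\mathbf 0}(\mathcal A)\le2\epsilon^{1-\beta}.\tag{4.8}$$
We will show that $P_{\mathbf u}(\mathcal A)=o(1)$ uniformly in $\mathbf u\in\mathcal S$.

*Step 2: the conditional noise density.* By (4.2) and the induction hypothesis, $I$ has the density $f_\sigma$ of $\sigma W$, where
$$\sigma^p=\epsilon^{-1}\mathbb E[\|X\|_p^p;\text{hidden}]\in[\Lambda_0-\beta,1].\tag{4.9}$$
Given $\omega$, the hidden $X_j$ are independent and follow their posterior laws. Let the $X_j'$ be conditionally independent copies. On a hidden block, $X'=\mathbf 0$ with conditional probability at least $1-\epsilon^\beta$. Considering the two cases in which exactly one copy is zero, we get
$$\epsilon^{-1}\mathbb E[\|X-X'\|_p^p;\text{hidden}]\ge2(1-\epsilon^\beta)\sigma^p.$$
Let $\varphi_\omega$ be the characteristic function of $I$ given $\omega$. Applying (4.2) to the differences $X_j-X_j'$ gives
$$\mathbb E\varphi_\omega(s)=e^{-\sigma^p|s|^p},\qquad\mathbb E|\varphi_\omega(s)|^2\le e^{-2(1-\epsilon^\beta)\sigma^p|s|^p}.\tag{4.10}$$
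When $\epsilon^\beta\le1/2$, the variance of $\varphi_\omega(s)$ is therefore at most $2\epsilon^\beta\sigma^p|s|^pe^{-\sigma^p|s|^p}$. By Fourier inversion, $I$ has a conditional density $f_\omega$ with
$$\mathbb E\|f_\omega-f_\sigma\|_\infty\le C\epsilon^{\beta/2}.\tag{4.11}$$

*Step 3: small shifts.* We claim that
$$\mathbb E\int\Big(\sqrt{f_\omega(w-h)}-\sqrt{f_\omega(w)}\Big)^2dw\le C|h|^{1+p/2}\qquad(|h|\le1).\tag{4.12}$$
Let $\tilde I$ be the part of $I$ from weights with $\|\boldsymbol\zeta_j\|_\infty\le1$. Given $\omega$, it is independent of $I-\tilde I$. Convolution decreases the Hellinger distance, so it suffices to prove (4.12) for the conditional density $\tilde f_\omega$ of $\tilde I$.

Discarding the larger weights changes the exponent in the second formula of (4.10) by at most
$$2\epsilon^{-1}\,\mathbb P(X\ne X')\,\nu_B(\|\boldsymbol\zeta\|_\infty>1)\le C.$$
Hence $\tilde f_\omega$ exists, is twice continuously differentiable, and has $\mathbb E\|\tilde f_\omega''\|_\infty\le C$. Hidden blocks have $\|X\|_\infty\le1$, and $\mathbb P(X\neq\mathbf 0)=\epsilon$. So Campbell's formula also gives $\mathbb Ee^{\pm\tilde I}\le C$.

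By Taylor's formula, a nonnegative function $\psi$ on $\mathbb R$ satisfies $\psi'^2\le2\psi\|\psi''\|_\infty$. Thus $\sqrt\psi$ is Lipschitz with constant $(\|\psi''\|_\infty/2)^{1/2}$. Use this on $|w|\le T$, and use the exponential moment on $|w|>T$. The expected integral for $\tilde f_\omega$ is then at most $CTh^2+Ce^{-T}$. Taking $T=2\log(e/|h|)$ proves (4.12), since $p<2$.

*Step 4: weak rows.* Let $\kappa=L^{-4/(2-p)}$. Call $a$ *weak* if $\|\boldsymbol\xi_a\|_\infty\le\kappa$, and *strong* otherwise. Accordingly, $P_{\mathbf u}=P^{\rm s}_{\mathbf u}\otimes P^{\rm w}_{\mathbf u}$.

Given all the $(\boldsymbol\xi_a,\omega_a)$, the observations are independent. The squared Hellinger distance is subadditive over products, and $|\langle\boldsymbol\xi_a,\mathbf u\rangle|\le\|\boldsymbol\xi_a\|_\infty$. So (4.12) gives
$$\|P^{\rm w}_{\mathbf u}-P^{\rm w}_{\mathbf 0}\|_{\rm TV}^2\le C\lambda\int_{|\xi|\le\kappa}|\xi|^{1+p/2}\,\nu(d\xi)\le C\lambda\kappa^{1-p/2}=O(1/L).\tag{4.13}$$

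*Step 5: strong rows.* Under $P_{\mathbf u}$, the log-likelihood ratio of $P^{\rm s}_{\mathbf u}$ to $P^{\rm s}_{\mathbf 0}$ is
$$\ell=\sum_{a\text{ strong}}\log\frac{f_{\omega_a}(I_a)}{f_{\omega_a}(I_a+\langle\boldsymbol\xi_a,\mathbf u\rangle)},$$
where the value $+\infty$ is allowed. Let $\ell^*$ be the same sum with $f_\sigma$ in place of $f_{\omega_a}$.

The expected number of strong rows is at most a fixed power of $L$. By (4.11), Markov's inequality, and a union bound, the following hold with probability $1-o(1)$ for a suitable $C$. There are at most $L^C$ strong rows, and each of them satisfies
$$|I_a|+\|\boldsymbol\xi_a\|_\infty\le L^C,\qquad\|f_{\omega_a}-f_\sigma\|_\infty\le e^{-\beta L/4}.$$
On this event, $f_\sigma\ge L^{-C'}$ at all the arguments in the sum, so $\ell-\ell^*=o(1)$.

The $I_a$ are i.i.d. with density $f_\sigma$ and independent of the $\boldsymbol\xi_a$. By Lemma 4.2, (4.7), and (4.9),
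$$\mathbb E\ell^*\le\frac{\lambda\|\mathbf u\|_p^p}{p\,\sigma^p}\le(1-3\beta)L,\qquad\operatorname{Var}\ell^*\le CL.$$
Chebyshev's inequality gives $P_{\mathbf u}(\ell>(1-2\beta)L)=o(1)$.

Finally, replace $P^{\rm w}_{\mathbf u}$ by $P^{\rm w}_{\mathbf 0}$ using (4.13), and change measure on the strong rows. With (4.8), this gives
$$P_{\mathbf u}(\mathcal A)\le e^{(1-2\beta)L}P_{\mathbf 0}(\mathcal A)+o(1)\le2\epsilon^\beta+o(1).$$
This is at most $\beta$ once $\epsilon$ is below a level that does not depend on $r$. The induction is complete. ∎

*Proof of Theorem 3.1(b).* Let $\hat X$ be any function of $\mathcal O^r$ at the root, and let $X'$ be a conditionally independent copy of $X$ given $\mathcal O^r$. Then
$$\mathbb E\|\hat X-X\|_2^2\ge\tfrac12\mathbb E\|X-X'\|_2^2\ge(1-\epsilon^\beta)\,\mathbb E[\|X\|_2^2;\text{hidden}].$$
By (4.9) and Hölder's inequality,
$$(\Lambda_0-\beta)\epsilon\le C\,\epsilon^{1-p/2}\,\mathbb E[\|X\|_2^2;\text{hidden}]^{p/2}.$$
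So the error is at least $c\epsilon$, uniformly in $r$. Since $\epsilon\le\delta$, Lemma 4.5 applies for all small $\delta$.

If $G$ is supported on an $\ell_p$ sphere, scale its radius to $1$. Then $G(\mathcal S)=1$ and $\|X\|_2\le1$, so
$$\mathbb E[\|X\|_2^2;\text{hidden}]\ge\epsilon\,(\mathbb E_G\|X\|_2^2-\beta).$$
Taking first $\beta$ and then $\delta_0$ small enough gives the last assertion. ∎
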